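# The Cost of Domain-Independent Histograms via Noisy Vector Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcer and Cheu gave a shuffled histogram protocol whose error does not depend on the domain size $d$, and asked whether its communication, linear in $d$, can be reduced. We prove that it must stay polynomial in $d$ for a standard family of protocols. These sketch each item and add up the sketches with additive noise that is calibrated to $\ell_2$ sensitivity on a fine grid and stays private when half the users drop out. The sketch, the noise distribution and the analyzer are otherwise arbitrary. With $n$ users, error $\alpha<1/2$ requires $\Omega(d^{c/(1+\varepsilon\alpha n)^8})$ bits in total. The proof rests on a new bound on the number of signals that can be told apart through two independent noise vectors of bounded Fisher information. When the noise is independent across polynomially bounded counters, calibration and robustness are unnecessary and the exponent $8$ improves to the optimal $2$. We do not settle the question for unrestricted shuffled protocols.

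## 1 Introduction

A trusted curator can release a private histogram whose largest error does not grow with the number $d$ of bins. Balcer and Cheu [BC20] showed that a shuffler can replace the curator. Their protocol keeps one counter per bin and adds *bounded* noise to each, so no union bound over bins is needed. Each user then sends about $d$ messages, which is exponential in the length of an item.

The usual remedy is to compress items into a short *sketch* and to add noise to the sum of the sketches. With Gaussian noise this brings back the dependence on $d$, because among many absent items some correlate well with the noise. But the noise need not be Gaussian. It could be bounded, correlated across coordinates, and shaped to avoid imitating any item. The analyzer could also decode in any nonlinear way.

> *Can some choice of sketch, noise and analyzer give domain-independent error with little communication?*

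### 1.1 Our Results

Throughout, $0<\varepsilon\le1$ and $\delta\le\varepsilon^2/100$. Error is the largest deviation of an estimated frequency, and the error bound must hold with probability $0.99$. Section 3 gives a negative answer for every reduction to robust $\ell_2$ summation with additive noise.

**Theorem 1.1 (Informal).** *Suppose a protocol maps items to $\mathbb Z^m$ and analyzes their noisy sum. Suppose the noise of either half of the users hides all integer shifts of norm at most $\Delta$, where $\Delta$ is at least the sketch's $\ell_2$ sensitivity and at least $2\sqrt m$. If the error is $\alpha<1/2$, then*
$$1+\varepsilon\alpha n=\Omega\big((\ln d/\ln 2m)^{1/8}\big),$$
*and the users send at least $m$ bits in total.*

For fixed $\varepsilon$ and $\delta$, matching the accuracy of [BC20] in this way takes $d^{\Omega(1)}$ bits. The main step is a statement about signal detection.

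**Theorem 1.2 (Informal).** *Let $A,B$ be independent random vectors in $\mathbb R^m$ with Fisher information matrices at most the identity. If $d$ vectors of norm at most $r\ge1$ can be told apart after adding $A+B$, then $d\le(2m)^{O(r^8)}$.*

Dependence on $m$ is unavoidable, since bounded product noise lets one tell apart $m^{\Omega(r^2)}$ sparse vectors when $r$ and then $m$ are large. The theorem says that no noise of this kind does better, up to the power of $r$.

Section 4 treats noise that is independent across counters, as in [BC20]. The argument there is short and its exponent is tight.

**Theorem 1.3 (Informal).** *Suppose a sketch has $m$ counters modulo $q$ and is made private by noise that is independent across counters. Error $\alpha<1/2$ requires $1+\varepsilon\alpha n=\Omega(\sqrt{\ln d/\ln mq})$. Conversely, for every $k$ and $\delta>0$, dimension $O(knd^{1/k})$ suffices for error $O(\sqrt k\ln^{3/2}(1/\delta)/(\varepsilon n))$, with a protocol that meets both this hypothesis and that of Theorem 1.1.*

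### 1.2 Related Work

Table 1 places these bounds among earlier ones.

**Table 1.** Histogram error. The lower bounds assume $\alpha<1/2$ and that the displayed ratio of logarithms exceeds a large constant.

| Protocols | Error | Size | Source |
|---|---|---|---|
| Shuffled | $O\big(\frac{\ln d}{n}+\frac1{\varepsilon n}\sqrt{\ln d\,\ln\frac1{\varepsilon\delta}}\big)$ | $O(\frac1{\varepsilon^2}\ln\frac1{\varepsilon\delta})$ messages per user | [GGK+21] |
| Shuffled | $O\big(\frac1{\varepsilon^2n}\ln\frac1\delta\big)$ | $m=d$ | [BC20] |
| Both families below | $O\big(\frac{\sqrt k}{\varepsilon n}\ln^{3/2}\frac1\delta\big)$ | $m=O(knd^{1/k})$ | Theorem 4.2 |
| Robust $\ell_2$ | $\Omega\big(\frac1{\varepsilon n}(\frac{\ln d}{\ln 2m})^{1/8}\big)$ | any $m$ | Theorem 3.1 |
| Independent noise | $\Omega\big(\frac1{\varepsilon n}(\frac{\ln d}{\ln mq})^{1/2}\big)$ | any $m$ | Theorem 4.1 |

The message lower bounds of [BHNS20, CGKM21] apply to general shuffled protocols. They limit the information one user can convey, so for histograms they cannot exceed the length $O(\log d)$ of an item. The lower bounds for robust protocols in [BCJM21] ignore communication. Zhao et al. [ZQR+22] bound the error of one particular private CountSketch from below. We know of no earlier bound for arbitrary noise and analyzers that is superpolynomial in the item length.

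The discrete Gaussian and Skellam mechanisms [KLS21, AKL21] are examples of $\ell_2$ summation with additive noise. Dagan and Kur [DK22] use bounded noise to avoid a union bound, and Appendix A follows their idea. Bitansky et al. [BEGI25] realize every central mechanism with a shuffler, using encodings outside the families studied here.

Our proof borrows stochastic localization [Eld13] and the forward–backward decomposition of a reversible diffusion [LZ88]. The entropy potential in Lemma 3.3 is in the spirit of the conditioning and reweighting arguments of [BH13, BKS17]. We recall the maximum-entropy coupling of Claim 3.4 from work of Hua, Song and Tudose [HST26], and we prove the form we need.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or $L^2$ norm and $\|\cdot\|_1$ for the trace norm of a matrix. The letters $c,C$ denote positive absolute constants.

**Definition 2.1 (Hiding).** A random vector $N$ *hides* $v$ if $\Pr[N+v\in E]\le e^\varepsilon\Pr[N\in E]+\delta$ for every event $E$, and the same holds with $N$ and $N+v$ exchanged.

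**Definition 2.2 (Sketch-and-Noise Protocols).** A *sketch-and-noise protocol* of dimension $m$ has three parts:

- a possibly randomized *sketch* $u:[d]\to\mathcal U$, where $\mathcal U\subset\mathbb Z^m$ is finite;
- a *noise vector* $N\in\mathbb Z^m$, independent of the data and of the sketch's coins;
- a randomized *analyzer*, whose input is $\sum_{i=1}^n u(x_i)+N$.

Each user runs $u$ with independent coins. All parts may depend on public coins, and conditions on the noise are then required for every value of those coins. An *implementation* is any protocol from whose messages the noisy sum can be computed.

For a deterministic sketch, the noisy sum is $(\varepsilon,\delta)$-differentially private exactly when $N$ hides every $u(x)-u(x')$. In the shuffled model the sum can be obtained by counting messages [BC20] or by splitting into shares [IKOS06].

**Definition 2.3 (Robust $\ell_2$ Protocols).** A sketch-and-noise protocol is a *robust $\ell_2$ protocol* if $N=N_1+N_2$ with $N_1,N_2$ independent, and each $N_i$ hides every $v\in\mathbb Z^m$ with $\|v\|\le\Delta$, for some $\Delta\ge\max(\operatorname{diam}\mathcal U,\,2\sqrt m)$.

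Here $N_1$ and $N_2$ are the noise contributed by the two halves of the users. The condition $\Delta\ge2\sqrt m$ says that rounding a real vector to the grid does not use up the norm bound.

**Definition 2.4 (Error).** A protocol has *error* $\alpha$ if, on every dataset in $[d]^n$, with probability at least $0.99$ it estimates all $d$ frequencies to within $\alpha$.

Put $h=0.135\,\varepsilon^2$.

**Claim 2.5.** *If $N$ has density or mass function $p$ and hides $v$, then $\|\sqrt p-\sqrt{p(\cdot-v)}\|^2\le2h$.*

*Proof.* Let $p'=p(\cdot-v)$. On $\{p>p'\}$, replacing $p$ by $\min(p,e^\varepsilon p')$ lowers $\int(\sqrt p-\sqrt{p'})^2$ by at most $\delta$. The integrand is then at most $(1-\operatorname{sech}\frac\varepsilon2)(p+p')\le\frac{\varepsilon^2}8(p+p')$. The set $\{p<p'\}$ is symmetric, so the total is at most $\varepsilon^2/4+2\delta\le 2h$. ∎

**Claim 2.6.** *Suppose a sketch-and-noise protocol has error $\alpha<1/2$, and let $t=\lfloor2\alpha n\rfloor+1$. For some value of the public coins there is a finitely supported $\omega$, independent of $N$, together with*

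- *a label $y(\omega)$ that is uniform on $[d-1]$,*
- *a vector $V_\omega$ that is a sum of $t$ elements of $\mathcal U-\mathcal U$, and*
- *a randomized decoder that outputs $y(\omega)$ from $V_\omega+N$ with probability at least $0.99$.*

*Proof.* Give $t\le n$ users a uniform item $y\in[d-1]$ and give the others item $d$. When the estimates are accurate, $y$ has the largest one in $[d-1]$. Fix public coins for which this has probability at least $0.99$. Let $\omega$ consist of $y$ and the $t$ sketches $U_1,\dots,U_t$ of $y$. Fix $u_0\in\mathcal U$ and put $V_\omega=\sum_i(U_i-u_0)$. The decoder adds $tu_0$ and fresh sketches of item $d$, then runs the analyzer. ∎

Note that $1+\varepsilon t\le2(1+\varepsilon\alpha n)$. In the lower bounds we may assume that $d$ exceeds any absolute constant.

The *Fisher matrix* of a density $p$ with $\sqrt p\in H^1(\mathbb R^m)$ is $J(p)=4\int\nabla\sqrt p\,(\nabla\sqrt p)^{\top}$. Convolution does not increase it. If $J(p)\preceq I$, then $p$ and its shift by $v$ have total variation distance at most $\|\sqrt p-\sqrt{p(\cdot-v)}\|\le\|v\|/2$.

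## 3 The Limits of Small Sketches for Histograms

**Theorem 3.1.** *Every robust $\ell_2$ protocol of dimension $m$ with error $\alpha<1/2$ has the following properties.*

1. $\ln(2m)\ge c\ln d/(1+\varepsilon\alpha n)^8$.
2. *In every implementation, the messages have entropy at least $m$ bits, even given the public coins.*

The plan is as follows. If $m$ is small, we can reweight the items so that learning a little about an item barely changes the covariance of its sketch. The sketch then has nearly the Gaussian exponential moment against any vector that is dominated by a Gaussian (Section 3.1). On the other hand, a decoder can succeed only if the noise density falls steeply in the direction of each item. Running a diffusion for a short time turns this slope into a dominated vector that violates the exponential moment bound (Section 3.2).

### 3.1 Flat Distributions

Let $(v_\omega)$ be finitely many vectors in the unit ball of $\mathbb R^m$. For a distribution $\psi$ on the indices, let $\mu_\psi$ and $\Sigma_\psi$ be the mean and covariance of $v_\omega$.

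**Definition 3.2.** A distribution $\pi$ is *$\gamma$-flat* if, for every $\psi$, both $\|\mu_\psi-\mu_\pi\|$ and $\|\Sigma_\psi-\Sigma_\pi\|_1$ are at most $\gamma\sqrt{\mathrm{KL}(\psi\|\pi)}$.

A $\gamma$-flat $\pi$ satisfies $\Sigma_\pi\preceq\gamma^2I$. Indeed, let $e$ be a unit eigenvector with eigenvalue $\sigma$, and take $\psi=(1+\frac12\langle e,v-\mu_\pi\rangle)\pi$. The mean moves by $\sigma/2$, while $\mathrm{KL}\le\chi^2=\sigma/4$.

The next lemma is the only place in the proof of Theorem 1.2 where the dimension matters.

**Lemma 3.3.** *For every distribution $\pi_1$ and $\gamma>0$ there is a $\gamma$-flat $\pi$ with $\pi\le(m+2)^{81/\gamma^2}\pi_1$ pointwise.*

*Proof.* Let $z_\omega=(1,v_\omega,\sqrt{1-\|v_\omega\|^2})/\sqrt2$, a unit vector in $\mathbb R^{m+2}$, and let $\rho_\psi=\mathbb E_\psi zz^\top$. Put $\lambda=\gamma^2/81$. Choose $\pi$ to maximize
$$\Phi(\psi)=\operatorname{tr}(\rho_\psi\ln\rho_\psi)-\lambda\,\mathrm{KL}(\psi\|\pi_1).$$
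Then $\Phi(\pi)\ge\Phi(\pi_1)\ge-\ln(m+2)$.

Among distributions with the same support as $\pi$, the range of $\rho_\psi$ is fixed and $\Phi$ is differentiable. Take logarithms on that range. The first-order condition says that the left side of
$$z_\omega^\top(\ln\rho_\pi)z_\omega-\lambda\ln\frac{\pi(\omega)}{\pi_1(\omega)}=\Phi(\pi)\tag{1}$$
is constant on the support. Averaging over $\pi$ identifies the constant. The first term is nonpositive, which gives the pointwise bound.

For $\psi$ supported inside the support of $\pi$, averaging (1) over $\psi$ gives
$$0\ge\Phi(\psi)-\Phi(\pi)=\operatorname{tr}\rho_\psi(\ln\rho_\psi-\ln\rho_\pi)-\lambda\,\mathrm{KL}(\psi\|\pi).$$
The quantum Pinsker inequality states that the trace term is at least $s^2/2$, where $s=\|\rho_\psi-\rho_\pi\|_1$. Hence $s\le\sqrt{2\lambda\,\mathrm{KL}(\psi\|\pi)}$.

Half the mean and half the second-moment matrix are blocks of $\rho_\psi$. So the mean and the second moment each move by at most $2s$, and the covariance moves by at most $6s\le\gamma\sqrt{\mathrm{KL}(\psi\|\pi)}$. ∎

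Call a random vector $R$ *dominated* if $R=\mathbb E[G\mid R]$ for some standard Gaussian $G$ coupled with it.

**Claim 3.4.** *Let $R$ be dominated and finitely supported, and let $0<\eta<1$. There are a standard Gaussian $G$ and a finitely supported index $K$ such that $\mathbb E[G\mid K]$ has the law of $(1-\eta)R$, and the density of $G$ given each value of $K$ is $e^{-\|g\|^2/2}$ times a log-concave function.*

*Proof.* Let $R$ take the values $r_i$ with probabilities $p_i>0$. In the given coupling, put $\kappa_i(g)=(1-\eta)\Pr[R=r_i\mid G=g]+\eta p_i$. Then $\mathbb E\kappa_i(G)=p_i$ and $\mathbb E[\kappa_i(G)G]=(1-\eta)p_ir_i$. Over affine functions $\ell_i$ with $\ell_1=0$, minimize
$$\mathbb E\Big[\ln\sum_ie^{\ell_i(G)}-\sum_i\kappa_i(G)\ell_i(G)\Big].$$
This is at least $\eta\min_ip_i\cdot\mathbb E[\max_i\ell_i(G)-\min_i\ell_i(G)]$, so a minimizer exists.

At the minimizer, define $\Pr[K=i\mid G=g]=e^{\ell_i(g)}/\sum_je^{\ell_j(g)}$, which is log-concave in $g$. The first-order conditions say that it has the same Gaussian integrals against $1$ and $g$ as $\kappa_i$ for $i\ge2$. The case $i=1$ follows by summing. ∎

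**Lemma 3.5.** *Let $\pi$ be $\gamma$-flat, let $w_\omega=v_\omega-\mu_\pi$ and $\Sigma=\Sigma_\pi$, and let $\theta>0$. Put $\Lambda(g)=\ln\mathbb E_\pi e^{\theta\langle g,w\rangle}$. Every dominated $R$ satisfies*
$$\mathbb E\Lambda(R)\le\tfrac12\theta^2\,\mathbb E[R^\top\Sigma R]+3\gamma\theta^3.$$

*Proof.* The function $\Lambda$ is convex, nonnegative and Lipschitz. Let $F(g)=\Lambda(g)-\frac12\theta^2g^\top\Sigma g$ and $\pi^g\propto e^{\theta\langle g,w\rangle}\pi$. Then $\nabla^2F(g)=\theta^2(\Sigma_{\pi^g}-\Sigma)$. By convexity,
$$\mathrm{KL}(\pi^g\|\pi)=\langle g,\nabla\Lambda(g)\rangle-\Lambda(g)\le\Lambda(2g).$$
If $M$ is dominated, Jensen's inequality and $\|w\|\le2$ give $\mathbb E\Lambda(2M)\le\mathbb E\Lambda(2G)\le8\theta^2$. Flatness therefore gives
$$\mathbb E\|\nabla^2F(M)\|_1\le3\gamma\theta^3.\tag{2}$$

Conditioning $R$ on finer and finer finite partitions and letting $\eta\to0$ approximates it in $L^2$. So we may assume $R=\mathbb E[G\mid K]$ with $(G,K)$ as in Claim 3.4.

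Let $Y_s=sG+W_s$ for an independent Brownian motion $W$. Let $M_s$ and $C_s$ be the mean and covariance of $G$ given $K$ and $Y_{[0,s]}$. The filtering equation of stochastic localization is $dM_s=C_s\,d\widetilde W_s$, where $\widetilde W$ is a Brownian motion. The conditional law of $G$ is $(1+s)$-strongly log-concave, so $C_s\preceq I/(1+s)$ by the Brascamp–Lieb inequality.

We have $M_0=R$ and $M_s\to G$ in $L^2$, and each $M_s$ is dominated. Itô's formula and (2) yield
$$|\mathbb EF(G)-\mathbb EF(R)|\le\frac12\int_0^\infty\frac{3\gamma\theta^3}{(1+s)^2}\,ds=\frac32\gamma\theta^3.$$
The same bound with $K$ constant gives $|\mathbb EF(G)|\le\frac32\gamma\theta^3$, because $F(0)=0$. Adding the two bounds finishes the proof. ∎

### 3.2 Decoding Through Two Smooth Noises

**Theorem 3.6 (Formalization of Theorem 1.2).** *Let $A,B\in\mathbb R^m$ have Fisher matrices at most $I$. Let $\omega$ be finitely supported, with $y(\omega)$ uniform on $[d]$ and $\|v_\omega\|\le1$. Assume $A,B,\omega$ are independent, and let $r\ge1$. If a randomized decoder outputs $y(\omega)$ from $A+B+rv_\omega$ with probability at least $1/2$, then $\ln d\le Cr^8\ln(2m)$.*

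*Proof.* Set
$$\beta=(6000r)^2,\qquad\gamma=\beta^{-2},\qquad\zeta=5(m+2)^{81/\gamma^2}/d.$$
It suffices to prove $e^\beta\zeta>1/(11000r)$. Suppose otherwise.

**Step 1: preparation.** Approximate the square root of the density of $A$ in $H^1$ by a compactly supported one, and then convolve the density with a tiny Gaussian. We may thus assume that $A$ has a smooth positive density $p$, that $J(p)\preceq2I$, that $\xi=\nabla\ln p$ is Lipschitz, and that the decoder succeeds with probability at least $2/5$.

The values of $\omega$ on which it succeeds with probability at least $1/4$ have total mass at least $1/5$. Condition on them and apply Lemma 3.3. This gives a $\gamma$-flat $\pi$ under which every label has probability at most $\zeta$. Write $w_\omega=v_\omega-\mu_\pi$ and $\Sigma=\Sigma_\pi$, so that $\operatorname{tr}\Sigma\le1$ and $\Sigma\preceq\gamma^2I$.

Let $f_\omega(a)$ be the probability that the decoder outputs $y(\omega)$ on $a+r\mu_\pi+B$. The Fisher bound on $B$ makes $f_\omega$ 1-Lipschitz. For every $\omega$ in the support of $\pi$ and every $a$,
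$$\mathbb Ef_\omega(A+rw_\omega)\ge\tfrac14,\qquad\mathbb E_{\omega\sim\pi}f_\omega(a)\le\zeta.$$

**Step 2: a function that rises along $w_\omega$.** Define
$$g_\omega(a)=\Big(\max_{s\ge0}\big[f_\omega(a+srw_\omega)-\tfrac s8\big]-\tfrac1{16}\Big)_+.$$
It is 1-Lipschitz with values in $[0,1]$. Taking $s=1$ shows $\mathbb Eg_\omega(A)\ge1/16$. Wherever it is differentiable,
$$\langle\nabla g_\omega,rw_\omega\rangle\ge\tfrac18g_\omega-33rf_\omega.\tag{3}$$
There are three cases.

- If $g_\omega(a)=0$, the gradient vanishes.
- If $g_\omega(a)>0$ and some $s>0$ attains the maximum, the left side is at least $1/8$.
- Otherwise $f_\omega(a)=g_\omega(a)+1/16$, and the left side is at least $-2r\ge-32rf_\omega(a)$.

Convolve all $f_\omega$ and $g_\omega$ with one narrow smooth kernel. This preserves (3), the Lipschitz bound and $\mathbb E_\pi f_\omega\le\zeta$. Now $g_\omega$ has bounded second derivatives, and $\mathbb Eg_\omega(A)\ge1/20$.

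**Step 3: planting.** Draw $A\sim p$, and then draw $\omega$ from $\pi_A$, where
$$\pi_a(\omega)\propto\pi(\omega)e^{\beta g_\omega(a)}.$$
Expectations from here on refer to this joint law. Since $\pi_a\le e^\beta\pi$, we have $\mathrm{KL}(\pi_a\|\pi)\le\beta$ and $\mathbb Ef_\omega(A)\le e^\beta\zeta$. Tilting can only raise the mean of $g_\omega(a)$, so $\mathbb Eg_\omega(A)\ge1/20$. By (3),
$$\mathbb E\langle\nabla g_\omega(A),w_\omega\rangle\ge\frac1{320r}.$$

Let $b_\omega(a)=\nabla_a\ln\pi_a(\omega)=\beta\big(\nabla g_\omega(a)-\mathbb E_{\omega'\sim\pi_a}\nabla g_{\omega'}(a)\big)$. This field is Lipschitz, and $\|b_\omega\|\le2\beta$. Flatness gives $\|\mathbb E_{\pi_a}w\|\le\gamma\sqrt\beta$, so
$$\mathbb E\langle b_\omega(A),w_\omega\rangle\ge\beta\Big(\frac1{320r}-\gamma\sqrt\beta\Big).\tag{4}$$

**Step 4: a short diffusion.** The log-density of $A$ given $\omega$ has gradient $\xi+b_\omega$. Let $\tau=1/\beta$. Starting from $X_0=A$, run
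$$dX_s=(\xi+b_\omega)(X_s)\,ds+\sqrt2\,dW_s,\qquad0\le s\le\tau.$$
Given $\omega$, this Langevin diffusion is stationary and reversible. In particular, every pair $(\omega,X_s)$ has the law of $(\omega,A)$.

Let $\psi$ be the law of $\omega$ given the whole path $X$, and let $\bar w=\mathbb E[w_\omega\mid X]$. Let $P_0$ be the law of the stationary diffusion with drift $\xi$. The chain rule and Girsanov's theorem give
$$\mathbb E\,\mathrm{KL}(\psi\|\pi)\le\mathrm{KL}\big(\mathrm{Law}(\omega,X)\,\|\,\pi\otimes P_0\big)\le\beta+\tfrac14(2\beta)^2\tau=2\beta.\tag{5}$$
By flatness, $\mathbb E\|\bar w\|\le\gamma\sqrt{2\beta}$.

Define
$$S=\int_0^\tau\xi(X_s)\,ds,\qquad T=\int_0^\tau b_\omega(X_s)\,ds,\qquad R=-\frac{S+T}{\sqrt{2\tau}}.$$
Given $\omega$, the vector $(X_\tau-X_0-S-T)/\sqrt{2\tau}$ is a standard Gaussian. By reversibility, so is $(X_0-X_\tau-S-T)/\sqrt{2\tau}$. Their average is $R$. Choosing one of them by a fair coin shows that $R$ is dominated. It also follows that $\mathbb E[S+T\mid\omega]=0$.

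**Step 5: two estimates of $\mathbb E\langle R,\bar w\rangle$.** The vector $S$ is a function of the path, so
$$-\mathbb E\langle S,\bar w\rangle=-\mathbb E\langle S,w_\omega\rangle=\mathbb E\langle T,w_\omega\rangle\ge\frac1{320r}-\gamma\sqrt\beta$$
by (4). Since $\|T\|\le2$,
$$\mathbb E\langle R,\bar w\rangle\ge\sqrt{\frac\beta2}\Big(\frac1{320r}-4\gamma\sqrt\beta\Big)>13.$$

For the opposite bound, each $X_s$ has marginal law $p$. Hence $\mathbb E[S^\top\Sigma S]\le\tau^2\operatorname{tr}(\Sigma J(p))\le2\tau^2$. Also $T^\top\Sigma T\le4\gamma^2$. Therefore
$$\mathbb E[R^\top\Sigma R]\le2/\beta+4\gamma^2\beta.$$
Take $\theta=\beta$ in Lemma 3.5. The Gibbs variational inequality gives $\beta\langle R,\bar w\rangle\le\mathrm{KL}(\psi\|\pi)+\Lambda(R)$ pointwise. With (5),
$$\mathbb E\langle R,\bar w\rangle\le2+\frac\beta2\Big(\frac2\beta+4\gamma^2\beta\Big)+3\gamma\beta^2<7.$$
This is a contradiction. ∎

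### 3.3 From Privacy to Fisher Information

Private noise may have infinite Fisher information. We repair this by smoothing the square root of its density with a Gaussian of well-chosen covariance.

**Lemma 3.7.** *Suppose a density $p$ on $\mathbb R^m$ hides every $v$ with $\|v\|\le\varrho$. Then there are $\Gamma\succeq0$ with $\operatorname{tr}\Gamma=\varrho^2/100$ and a density $p'$ such that*
$$p'\le\frac{p*\mathcal N(0,\Gamma)}{0.85},\qquad J(p')\preceq\frac{510h}{\varrho^2}I.$$

*Proof.* Let the random frequency $\lambda$ have density proportional to $|\widehat{\sqrt p}|^2$. Claim 2.5 and the triangle inequality give
$$1-\mathbb E\cos\langle\lambda,v\rangle=\tfrac12\|\sqrt p-\sqrt{p(\cdot-v)}\|^2\le h\lceil\|v\|/\varrho\rceil^2\le h(1+4\|v\|^2/\varrho^2).$$
Among $\Gamma\succeq0$ of trace $s=\varrho^2/100$, choose one minimizing $Z=\mathbb Ee^{-\lambda^\top\Gamma\lambda}$. Averaging the display over $v\sim\mathcal N(0,2\Gamma)$ gives $1-Z\le1.08h<0.15$.

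For a unit vector $z$, take the one-sided derivative of $Z$ from $\Gamma$ toward $s\,zz^\top$. Monotone convergence justifies this because the integrand is convex. By minimality,
$$s\,\mathbb E\big[\langle\lambda,z\rangle^2e^{-\lambda^\top\Gamma\lambda}\big]\le\mathbb E\big[\lambda^\top\Gamma\lambda\,e^{-\lambda^\top\Gamma\lambda}\big]\le1-Z.$$

Let $\phi=\sqrt p*\mathcal N(0,\Gamma)$ and $p'=\phi^2/Z$. By Plancherel's identity, $p'$ is a density and $z^\top J(p')z\le4(1-Z)/(sZ)\le510h/\varrho^2$. Jensen's inequality gives $\phi^2\le p*\mathcal N(0,\Gamma)$. ∎

*Proof of Theorem 3.1, Part 1.* Apply Claim 2.6, so that $\|V_\omega\|\le t\Delta$. Let $U_1,U_2$ be independent and uniform on $[-\frac12,\frac12)^m$, and write $\lfloor\cdot\rceil$ for coordinatewise rounding.

We first check that $N_i+U_i$ hides every real $v$ with $\|v\|\le\varrho:=\Delta/2$. Write $U_i+v=k+U'$ with $k=\lfloor U_i+v\rceil$. Then $U'$ is uniform on the same cube, $k$ is determined by $U'$, and $\|k\|\le\|v\|+\sqrt m\le\Delta$. Conditioning on $U'$ reduces the assertion to the fact that $N_i$ hides $k$.

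Lemma 3.7 turns $N_1+U_1$ and $N_2+U_2$ into independent $A$ and $B$ with Fisher matrices at most $510h\varrho^{-2}I$. The density of $A+B$ is at most $1.4$ times that of $N+E$. Here $E=U_1+U_2+G$, and $G$ is an independent Gaussian with $\mathbb E\|G\|^2=\varrho^2/50$.

With probability at least $0.92$ we have $\|G\|\le\Delta/4$, and then $\|\lfloor E\rceil\|\le\Delta/4+\frac32\sqrt m\le\Delta$. The vector $N$ hides every such shift. So if we round $A+B+V_\omega$ and run the decoder of Claim 2.6, the failure probability is at most
$$1.4\,(0.01e^\varepsilon+\delta+0.08)<1/2.$$

Rescale space by $\sqrt{510h}/\varrho$ and apply Theorem 3.6 with $r=\max(1,2t\sqrt{510h})$. Since $r=O(1+\varepsilon\alpha n)$, Part 1 follows. ∎

*Proof of Part 2.* Fix the public coins. The noise $N$ hides the $j$th basis vector, so that shift changes its law by at most $(e-1+2\delta)/(e+1)<1/2$ in total variation.

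A distribution on $\mathbb Z$ differs from its unit shift by at least its largest atom. So the conditional law of the $j$th coordinate of $N$, given the others, has expected largest atom at most $1/2$. Its conditional entropy is therefore at least one bit. The chain rule gives $H(N)\ge m$ bits. Adding the independent sketches cannot lower the entropy, and the messages determine the sum. ∎

### 3.4 Applications

**Corollary 3.8.** *Robust $\ell_2$ protocols obey the following bounds.*

1. *If $\alpha<1/2$ and $\alpha=O(\ln(1/\delta)/(\varepsilon^2n))$, as in [BC20], the total communication is $\Omega(d^\kappa)$ for some $\kappa>0$ that does not depend on $n$ or $d$.*
2. *If $\alpha<1/2$ and $\varepsilon\alpha n\le(\ln d)^{1/16}$, the total communication is $e^{\Omega(\sqrt{\ln d})}$.*
3. *If all $n$ users hold the same item and the protocol outputs it with probability $0.99$, then $\ln d\le C(1+\varepsilon n)^8\ln(2m)$.*

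*Proof.* The first two items follow by substitution in Theorem 3.1. For the third, the conclusion of Claim 2.6 holds with $t=n$, and that is all Part 1 used. ∎

The third item is the support identification problem of [BC20] with support size one. Within this family, its sample complexity is independent of $d$ only if the sketch has polynomial size.

## 4 Independent Noise on Each Counter

The protocol of [BC20] has $m=d$ counters with values below $q=2n+1$, and its noise is independent across counters. For such protocols we need neither $\ell_2$ calibration nor robustness.

**Theorem 4.1.** *Consider a sketch-and-noise protocol whose analyzer sees the noisy sum modulo $q\ge2$. Suppose $N\bmod q$ has independent coordinates and hides every element of $\mathcal U-\mathcal U$. If the error is $\alpha<1/2$, then $\ln(mq)\ge c\ln d/(1+\varepsilon\alpha n)^2$.*

*Proof.* Apply Claim 2.6. Let $p_j$ be the law of the $j$th noise coordinate. For $v\in\mathcal U-\mathcal U$, let $a_j=\langle\sqrt{p_j},\sqrt{p_j(\cdot-v_j)}\rangle$. Claim 2.5 gives $\prod_ja_j\ge1-h$, so $\sum_j(1-a_j)\le2h$.

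Fix $\omega$, and let $P_j$ be the law of coordinate $j$ of $V_\omega+N$. The triangle inequality over the $t$ shifts gives
$$\sum_j\|\sqrt{P_j}-\sqrt{p_j}\|^2\le4t^2h.$$
Let $Q_j=(1-\frac1m)p_j+\frac1m\mathrm{Unif}(\mathbb Z_q)$. Then $P_j\le mq\,Q_j$ and $\|\sqrt{p_j}-\sqrt{Q_j}\|^2\le2/m$. The elementary inequality $x\ln x-x+1\le(2+\max(\ln x,0))(\sqrt x-1)^2$ now gives
$$\sum_j\mathrm{KL}(P_j\|Q_j)\le(2+\ln mq)(8t^2h+4).$$
The $Q_j$ do not depend on $\omega$. So this bounds the mutual information between $y(\omega)$ and the decoder's input, and Fano's inequality completes the proof. ∎

**Theorem 4.2.** *For every $\delta>0$ and integer $k\ge1$ there is a public-coin robust $\ell_2$ protocol of dimension $m=k\lceil n(100d)^{1/k}\rceil$ with error $O(\sqrt k\ln^{3/2}(1/\delta)/(\varepsilon n))$. Its noise has independent coordinates, and its counters take $\mathrm{poly}(m,1/\varepsilon,\ln(1/\delta))$ values.*

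*Proof.* We use a count-min sketch [CM05]. Let $w=m/k$, and let $\chi_1,\dots,\chi_k:[d]\to[w]$ be public random functions. Put $L=\lceil\sqrt{2w}\rceil$, and let $u(x)$ equal $L$ at the $k$ positions $(j,\chi_j(x))$ and zero elsewhere. Then $\Delta=L\sqrt{2k}$ is at least $\max(\operatorname{diam}\mathcal U,2\sqrt m)$.

Let $N_1,N_2$ be independent copies of $\lfloor\Delta Z/\eta\rceil$, with $Z$ and $\eta$ from Lemma A.1. Rounding commutes with integer shifts, so Definition 2.3 holds.

Estimate the frequency of $y$ by its smallest counter divided by $Ln$. Except with probability $d(n/w)^k\le1/100$, every $y$ has a counter shared with no other item of the dataset. On that event, the error is at most $(2\Delta/\eta+1)/(Ln)$. ∎

Fix $\varepsilon$ and $\delta$, and let $k$, then $n$, then $d$ be large. Theorem 4.2 shows that the exponent $2$ in Theorem 4.1 is optimal, and that the exponent $8$ in Theorem 3.1 cannot go below $2$.

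Definition 2.3 asks for only two noise summands. To survive the loss of any half of the users, each user can instead add a copy of $N_1$ with probability $\min(1,2\ln(1/\delta)/n)$. This doubles $\delta$ and multiplies the error by $O(\ln(1/\delta))$, with a slightly larger failure probability.

### 4.1 Roadblocks to Generalizing Theorem 3.1

Our results fall short of a lower bound for all shuffled protocols. The proof uses the two halves of the noise differently. One half makes an arbitrary analyzer Lipschitz. The other supports a diffusion that moves slowly in every direction, which is what keeps the information in (5) small.

Without robustness we lose the first property. If the noise hides only the sketch vectors themselves, or if a randomizer does not separate data from noise, we lose the second. We leave those cases open, along with the gap between the exponents $2$ and $8$.

## A Privacy via Bounded Noise

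**Lemma A.1.** *Let $\delta>0$, $\ell=\lceil\log_2(2/\delta)\rceil$ and $\eta=\varepsilon/(20\ell^{3/2})$. Let $Z\in(-1,1)^m$ have independent coordinates with density proportional to $(1-z^2)^\ell$. Then $Z$ hides every $v$ with $\|v\|\le\eta$.*

*Proof.* Let $D_j=1-|Z_j|$ and $I_a=\int_{-1}^1(1-z^2)^a\,dz$. Since $I_{a-1}/I_a=(2a+1)/(2a)\le3/2$ for $a\ge1$, we have $\mathbb ED_j^{-\ell}\le2^\ell I_0/I_\ell\le3^\ell$.

By Minkowski's inequality, $Q=\sum_jv_j^2/D_j^2$ has $L^{\ell/2}$ norm at most $9\eta^2$. So $Q\le36\eta^2\le1/4$ except with probability $2^{-\ell}$. On this event, $|v_j|\le D_j/2$ for every $j$.

Let $\varphi(z)=\ell\ln(1-z^2)$. On the same event, Taylor's theorem bounds the privacy loss:
$$\sum_j\big[\varphi(Z_j)-\varphi(Z_j+v_j)\big]\le-\sum_jv_j\varphi'(Z_j)+4\ell Q.$$
We have $|\varphi'(Z_j)|\le\ell/D_j$. Given all the $D_j$, the signs of the $\varphi'(Z_j)$ are independent and uniform. By Hoeffding's inequality, the first term on the right is at most $6\eta\ell\sqrt{2\ell}$ except with probability $e^{-\ell}$.

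The loss is therefore at most $\varepsilon$ except with probability $2^{-\ell}+e^{-\ell}\le\delta$. Applying this to $v$ and to $-v$ proves both inequalities of Definition 2.1. ∎
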